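# Optimal estimation of the bias and excess risk of averaged stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the squared bias and the expected excess risk of $k$ steps of averaged stochastic gradient descent can be estimated in a least squares regression whose Hessian and solution are unknown. Kahalé (2024) gave unbiased estimators of both quantities, without error bounds. For bounded covariates, noise with bounded fourth moment, dimension $d\le k$ and $n\ge 9k$ expected samples, we determine the minimax error up to an absolute constant, for the average of any number of independent runs. The lower bound covers all sequential estimators. The upper bound rests on unbiased estimators whose variance bounds do not involve the smallest eigenvalue $\lambda_{\min}$ of the Hessian. When the noise dominates, order $k/\ln d$ samples are necessary and sufficient for a fixed accuracy on the scale of the risk. In contrast, the mean square error of Kahalé's squared bias estimators can grow like $1/\lambda_{\min}$, and estimating the risk of his debiased method can require order $1/\lambda_{\min}$ samples.

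## 1 Introduction

A Monte Carlo estimate is normally reported with a measure of its error. Independent replications reveal its variance, but not its bias. Randomized multilevel Monte Carlo (Rhee and Glynn 2015) gives access to the bias by running a simulation for a random length of time. Kahalé (2024) applies this technique to stochastic gradient descent (SGD) for least squares. The present paper determines how accurate the resulting error estimates can be made.

Let $(x_t,y_t)$, $t\ge0$, be independent samples of a square-integrable pair $(x,y)\in\mathbb R^d\times\mathbb R$. Set $H:=E(xx^T)$ and $\|a\|_H^2:=a^THa$, and let $\theta^*$ minimize $L(\theta):=\frac12E((y-x^T\theta)^2)$. SGD with step-size $\gamma$, and its average after a burn-in period $s$, are given by

$$\theta_{t+1}=\theta_t-\gamma(x_t^T\theta_t-y_t)x_t,\qquad \bar\theta_k:=\frac1{k-s}\sum_{t=s}^{k-1}\theta_t.\tag{1.1}$$

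The squared bias and the variance of $\bar\theta_k$ are

$$b:=\|E(\bar\theta_k)-\theta^*\|_H^2,\qquad V:=E(\|\bar\theta_k-E(\bar\theta_k)\|_H^2).$$

The average of $M$ independent copies of $\bar\theta_k$ has expected excess risk $r_M/2$, where $r_M:=b+V/M$. We allow $M=\infty$, so that $r_\infty=b$.

Bach and Moulines (2013) prove that $r_1=O(1/k)$ uniformly in $\lambda_{\min}$, and Jain et al. (2018) give sharper bounds in the strongly convex case. These bounds involve unknown quantities. Kahalé (2024) constructs an unbiased estimator $Z_k$ of $\theta^*-E(\bar\theta_k)$ and an unbiased estimator $\hat f_k$ of $\theta^*$. He then gives unbiased estimators of $b$, of $V$ and of the risk of $\hat f_k$. He uses them to decide how many runs to average, and whether debiasing is worthwhile. Their accuracy is assessed only numerically.

### 1.1 Contributions

Let $R$ bound the covariates, let $\sigma$ be the noise level, and let $B$ bound $R\|\theta_0-\theta^*\|$. Take $\gamma=1/R^2$, as in Kahalé's experiments, and set

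$$c:=\sigma^2d+B^2,\qquad v:=\sigma^2+B^2,\qquad D:=c/v\in[1,d].$$

Let $\mathcal E_M(n)$ be the minimax root mean square error for estimating $r_M$ with at most $n$ expected samples. Our main result is that, for $2\le d\le k$, $n\ge9k$ and every $M$,

$$\mathcal E_M(n)\asymp\min\left(\frac{B^2}k,\ B\sqrt{\frac v{nk}}+\frac{\sigma^2\sqrt d}n\right)+\frac1M\sqrt{\frac{cv}{nk}},\tag{1.2}$$

with absolute constants. In particular, $\mathcal E_1(n)\asymp\sqrt{cv/(nk)}$, and an unbiased estimator attains this rate. The rate contains a mixed term $\sigma B\sqrt d/\sqrt{nk}$, which can exceed the others by a factor of order $d^{1/4}$. We build a misspecified regression showing that this term is unavoidable.

For the squared bias, (1.2) also holds under the weaker moment assumption of Bach and Moulines. Our estimator of $b$ relies on an identity that expresses a squared $H$-norm through Euclidean inner products of expected SGD displacements. Its multilevel weights decay geometrically, so no logarithm of $\lambda_{\min}$ appears.

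We also treat budgets smaller than one run. If $B^2\le\sigma^2\sqrt d$, the number of samples needed to estimate $r_1$ within $\epsilon c/k$ is of order

$$k\left(\frac1{D\epsilon^2}+\frac{\ln(1/\epsilon)}{\ln d}\right),$$

whether or not unbiasedness is required. Finally, an example shows that Kahalé's estimators of $b$ have no error bound uniform in $\lambda_{\min}$, and that the risk of $\hat f_k$ cannot be estimated consistently, uniformly in $\lambda_{\min}$, by any method.

### 1.2 Other related work

The rate $\sqrt d/n$ is familiar from quadratic functionals (Ingster and Suslina 2003). Dicker (2014) and Kong and Valiant (2018) obtain it for the explained variance of a regression with known covariance. The latter also treat unknown covariance when the noise is independent of $x$. Tan and Bellec (2024) estimate the risk consistently along SGD trajectories with Gaussian covariates. Belomestny et al. (2026) prove lower bounds for inference based on the limiting variance of averaged SGD. Luo and Barber (2024) show that black-box tests of an algorithm's expected risk need many times its training size. We know of no earlier determination of the minimax error for $b$ or $r_M$.

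Our treatment of small budgets borrows from the unseen species problem (Good and Toulmin 1956), where Orlitsky et al. (2016) show that extrapolation by a logarithmic factor is optimal. The corresponding lower bound uses moment matching and Poisson sampling, as in Wu and Yang (2019). Complex-analytic methods are applied to that problem by Polyanskiy and Wu (2019), and to population ridge curves in the preprint arXiv:2612.50236.

Section 2 states the assumptions and the example. Section 3 constructs the estimators, and Section 4 gives the lower bounds. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Notation and Background

Throughout, $2\le d\le k$, the integer $s$ lies in $[0,k/2]$, and $m:=k-s$. Replacing $(x,y,\theta)$ with $(x/R,\,y-x^T\theta_0,\,R(\theta-\theta_0))$ changes neither $b$ nor $V$. We therefore take

$$R=\gamma=1,\qquad\theta_0=0.$$

Set $G:=I-H$ and $\zeta:=y-x^T\theta^*$, so that $E(\zeta x)=0$. The canonical basis of $\mathbb R^d$ is $e_1,\dots,e_d$. We write $\|X\|_p$ for the $L^p$ norm of a scalar random variable, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Var}_H(U):=E(\|U-E(U)\|_H^2)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

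### 2.1 Main Assumptions

Fix $\sigma,B>0$.

**Assumption 1.** $E(\zeta^2xx^T)\preccurlyeq\sigma^2H$, $\ E(\|x\|^2xx^T)\preccurlyeq H$, and $\|\theta^*\|\le B$.

**Assumption 2.** Almost surely, $E(\zeta^4\mid x)\le\sigma^4$ and $\|x\|\le1$. Moreover, $\|\theta^*\|\le B$.

The moment conditions of Assumption 1 are those of Bach and Moulines (2013) and Kahalé (2024). Assumption 2 implies Assumption 1. Neither requires $E(\zeta\mid x)=0$ or an invertible $H$. Under Assumption 1, as recalled in Appendix A,

$$b\le2B^2/k,\qquad V\le8c/k.\tag{2.1}$$

An *estimator* is a randomized algorithm that reads samples one at a time, stops at a time that may depend on the data, and returns a number. It may use $k,s,d,\sigma$ and $B$. Its *cost* is the expected number of samples it reads. We define $\mathcal E_M(n)$ as the infimum of $\sup\|\hat r-r_M\|_2$. The supremum is over the laws satisfying Assumption 2, and the infimum is over estimators $\hat r$ with cost at most $n$ under all these laws.

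The next proposition explains why the variance calls for more than Assumption 1. It is in the spirit of Bahadur and Savage (1956).

**Proposition 2.1.** *Over the laws satisfying Assumption 1, every estimator of $V$ with bounded cost has worst-case root mean square error $\gtrsim\sigma^2d/k$.*

### 2.2 Example

We recall Kahalé's construction. Let $f_{k,l}$ be the value at time $0$ of SGD started from $\theta_0$ at time $-\tau(k,l)$, with the samples shared between levels. The integers $\tau(k,l)$ are independent of the data and strictly increasing in $l$, with $\tau(k,0)<k$ and $\tau(k,l)<k2^{l+1}$. A level $l$ is drawn independently, with probability $\tilde p_l\le2^{-l}$, and $Z_k=(f_{k,l+1}-f_{k,l})/\tilde p_l$. Then $\hat f_k=\bar\theta_k+q^{-1}QZ_k$, where $Q$ is Bernoulli with mean $q$ and the three variables are independent.

His Propositions 4.2 and 4.3 estimate $b$ by averaging, over $n'$ fresh copies of $x$, either $(\bar Z^Tx)^2$ or $(Z_k^Tx)(\tilde Z_k^Tx)$. Here $\bar Z$ is the mean of $n''$ independent copies of $Z_k$, and $\tilde Z_k$ is an independent copy of $Z_k$.

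Fix $0<\lambda\le1/(10k)$. Let $x=e_1$ with probability $\lambda$, and otherwise let $x$ be uniform on $\{e_2,\dots,e_d\}$. Set $y=Bx^Te_1$. Assumption 2 holds and $\lambda_{\min}=\lambda$.

**Proposition 2.2.** *(a) For fixed $k,n',n''$, the mean square errors of both estimators of $b$ grow at least in proportion to $1/\lambda$ as $\lambda\to0$.*

*(b) We have $\mathrm{Var}_H(\hat f_k)\ge B^2/(8k)$. Suppose that an estimator of $\mathrm{Var}_H(\hat f_k)$ has cost at most $1/(20\lambda)$ under this law and under the law obtained by setting $y=0$. Then its root mean square error is at least $B^2/(56k)$ under one of them.*

Part (a) is caused by rare events, and does not conflict with Kahalé's experiments on Gaussian data.

## 3 Squared Bias and Variance Estimation

This section constructs unbiased estimators of $b$, $V$ and $r_1$. Let $n=Jk$, where $J$ is a positive integer. Let $N$ be independent of everything else, with $\Pr(N=l)=p_l:=2\cdot3^{-l-1}$ for $l\ge0$. Note that $E(2^N)=2$.

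### 3.1 Estimating the Squared Bias

Set $\Psi:=n^{-1}\sum_{t<n}G^t$.

**Lemma 3.1.** *Under Assumption 1,*

$$H=H(I-\Psi)+\frac1n\sum_{l\ge0}2^{-l-1}\big(I-G^{n2^l}\big)^2.\tag{3.1}$$

*Proof.* For $t\ge1$,

$$\frac{I-G^t}t-\frac{I-G^{2t}}{2t}=\frac{(I-G^t)^2}{2t}.$$

Sum over $t=n2^l$. Since $0\preccurlyeq G\preccurlyeq I$ (Appendix A), the left-hand sides add up to $(I-G^n)/n=H\Psi$. ∎

Let $\mu:=E(\bar\theta_k)-\theta^*$, so that $b=\mu^TH\mu$. We estimate the terms arising from (3.1) in three steps, each with fresh samples.

1. Let $W$ be the average of $J$ independent copies of $(\theta_s-\theta_k)/m$.
2. Let $\psi$ be the average of $J$ independent copies of $\bar\theta_k$. Run SGD from $\vartheta_0=\psi$ for $n2^N$ further steps, and set $U:=\psi-n^{-1}\sum_{t<n}\vartheta_t$.
3. Repeat step 2 with the same $N$, obtaining $\psi'$ and $(\vartheta'_t)$.

Set

$$\hat b_n:=W^TU+\frac{(\psi-\vartheta_{n2^N})^T(\psi'-\vartheta'_{n2^N})}{n2^{N+1}p_N}.$$

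The last term is a single term estimator in the sense of Rhee and Glynn (2015).

**Theorem 3.1.** *Under Assumption 1, $\hat b_n$ has cost at most $7n$, $E(\hat b_n)=b$, and*

$$\mathrm{Std}(\hat b_n)\lesssim B\sqrt{\frac v{nk}}+\frac{\sigma^2\sqrt d}n.$$

### 3.2 Estimating the Variance

Let $\Delta_t$ be the difference at time $t$ between two independent runs of (1.1), and set

$$\hat V:=\frac1{2m^2}\sum_{j=s}^{k-1}\Delta_j^T(\Delta_j+\Delta_{j+1}-2\Delta_k).$$

This turns into an estimator a summation that Kahalé (2024, Lemma B.3) uses to bound $V$. Let $\hat V_n$ be the average of $J$ independent copies of $\hat V$.

**Theorem 3.2.** *Under Assumption 2, $\hat V_n$ has cost $2n$, $E(\hat V_n)=V$, and $\mathrm{Std}(\hat V_n)\lesssim\sqrt{cv/(nk)}$.*

Neither $\hat b_n$ nor $\hat V_n$ uses $\sigma$ or $B$. Both need $O(d)$ memory and $O(d)$ operations per sample. The unbiased estimator $\hat b_n+\hat V_n$ of $r_1$ has standard deviation $\lesssim\sqrt{cv/(nk)}$.

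### 3.3 Estimation with fewer than $k$ samples

For $\rho\in(0,1]$, let $\hat V(\rho)$ be $\hat V$ computed after replacing each sample by $(0,0)$, independently with probability $1-\rho$. Discarded samples need not be drawn. We extrapolate from small values of $\rho$ to $\rho=1$.

For $\rho<1$, set $K:=1+\lfloor(\ln D)/8\rfloor$ and $z_i:=1-i\rho/K$ for $1\le i\le K$. Define

$$\omega_i:=(1-z_i^2)\prod_{j\ne i}\frac{z_j(1-z_iz_j)}{z_j-z_i},\qquad Y(\rho):=\sum_{i=1}^K\omega_i\hat V(i\rho/K).$$

The $K$ terms share their data. Each time-step of each of the two runs carries a uniform variable, and term $i$ keeps the sample when this variable is at most $i\rho/K$. Thus $Y(\rho)$ has cost $2\rho k$. For $1\le\rho<2$, set $Y(\rho):=\hat b_k+\hat V$.

Given $\rho<1$, let $l_0$ be the least integer with $2^{l_0}\rho\ge1$, and set

$$\hat r(\rho):=Y(\rho)+\mathbf 1_{\{N<l_0\}}\frac{Y(2^{N+1}\rho)-Y(2^N\rho)}{p_N}.$$

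**Theorem 3.3.** *Suppose that Assumption 2 holds, that $\rho<1$ and that $\rho\ln D\ge1$. Then $\hat r(\rho)$ has cost at most $63\rho k$, $E(\hat r(\rho))=r_1$, and $\mathrm{Std}(\hat r(\rho))\lesssim(c/k)D^{-\rho/16}$.*

The saving is in samples rather than in arithmetic, because $Y(\rho)$ runs $K$ pairs of sequences.

## 4 Lower Bounds

### 4.1 Minimax errors

**Theorem 4.1.** *For $n\ge9k$ and $M\in\{1,2,\dots,\infty\}$, the equivalence (1.2) holds. For $M=\infty$, it remains true if Assumption 1 replaces Assumption 2 in the definition of $\mathcal E_M(n)$.*

The upper bound is attained by the sum of the estimators of $b$ and $V/M$ from Section 3, with $J=\lfloor n/(9k)\rfloor$. When the minimum in (1.2) equals $B^2/k$, the estimator of $b$ is replaced by $0$, and (2.1) applies.

The lower bound combines five constructions. In the one giving the mixed term, the noise is uncorrelated with $x$ but correlated with a cubic function of $x$. The initial error along one direction then shifts the variance along all the others. The size of the shift depends on the frequency of one rare covariate, which is hard to measure.

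**Theorem 4.2.** *There is an absolute constant $C$ such that, for $0<n\le9k$,*

$$\frac ck\,d^{-Cn/k}\ \lesssim\ \mathcal E_1(n)\ \lesssim\ \frac ck\,D^{-n/(Ck)}.$$

The two sides agree, up to the constant in the exponent, whenever $\ln D\asymp\ln d$.

The lower bounds of both theorems remain valid when $H$ is required to be positive-definite. Each proof uses finitely many laws. These can be mixed, with arbitrarily small weight, with the noiseless law having the same $\theta^*$ and $x$ uniform on the canonical basis.

### 4.2 Computational Cost Analysis

In view of (2.1), we measure errors on the scales $B^2/k$ and $c/k$.

**Corollary 4.1.** *Let $\epsilon>0$ be smaller than a suitable absolute constant.*

*(a) Under either assumption, the least cost of estimating $b$ with root mean square error $\epsilon B^2/k$ is*

$$\asymp\frac k{B^2}\left(\frac v{\epsilon^2}+\frac{\sigma^2\sqrt d}\epsilon\right).$$

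*(b) Under Assumption 2, if $B^2\le\sigma^2\sqrt d$, the least cost of estimating $r_1$ with root mean square error $\epsilon c/k$ is*

$$\asymp k\left(\frac1{D\epsilon^2}+\frac{\ln(1/\epsilon)}{\ln d}\right).$$

*Unbiased estimators attain both orders.*

*Proof.* As $\mathcal E_\infty(9k)\gtrsim B^2/k$, the cost in (a) exceeds $9k$. Theorems 3.1 and 4.1 then give (a).

In (b), we have $\sqrt d\le D\le d$. Set $\rho=32\ln(1/\epsilon)/\ln D$. If $\rho<1$, Theorem 3.3 gives the upper bound. Otherwise $\ln(1/\epsilon)\gtrsim\ln d$, and we use $\hat b_n+\hat V_n$ with $J\asymp1+1/(D\epsilon^2)$.

Conversely, suppose that cost $n$ suffices. If $n\ge9k$, Theorem 4.1 gives $n\gtrsim k/(D\epsilon^2)$, and the second term is covered because $\ln(1/\epsilon)/\ln d\lesssim1+1/(d\epsilon^2)$. If $n<9k$, Theorem 4.2 gives $n\gtrsim k\ln(1/\epsilon)/\ln d$. In this case $\mathcal E_1(n)\ge\mathcal E_1(9k)$ also gives $\epsilon^{-2}\lesssim D$. Since $u/\ln u$ increases for $u\ge e$, it follows that $1/(D\epsilon^2)\lesssim\ln(1/\epsilon)/\ln d$. ∎

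## 5 Conclusion

With a budget of at least nine runs, (1.2) gives the minimax error for the squared bias and the expected excess risk of averaged SGD. Neither an unknown Hessian with small eigenvalues nor the requirement of unbiasedness adds a logarithmic factor to the costs in Corollary 4.1. The risk of the debiased estimator $\hat f_k$ is harder to estimate, as the cost can grow linearly in $1/\lambda_{\min}$.

For $n<9k$, we have not identified the constant in the exponent, and our bounds need not match when $\ln D=o(\ln d)$. For $\gamma<1/R^2$, the upper bounds apply with $R$ replaced by $\gamma^{-1/2}$. Sharp rates for such step-sizes, and for $d>k$, remain open.

## A Preliminary inequalities

Assumption 1 holds in this appendix. Set $P:=I-xx^T$, and let $P_t$ and $\zeta_t$ correspond to sample $t$. Then $E(P^2)=I-2H+E(\|x\|^2xx^T)\preccurlyeq G$, so $0\preccurlyeq G\preccurlyeq I$.

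Let $w_t$ be an SGD iterate minus $\theta^*$. If $w_0=u_0+\beta_0$, then $w_t=u_t+\beta_t$, where

$$u_{t+1}=P_tu_t,\qquad\beta_{t+1}=P_t\beta_t+\zeta_tx_t.$$

The pair $(u_0,\beta_0)$ is always independent of the subsequent samples, so $E(w_t)=G^tE(w_0)$. For the sequence (1.1), we take $u_0=-\theta^*$ and $\beta_0=0$.

Call $w=u+\beta$ *regular* if $E(\|u\|^2)\le B^2$, $E(\beta)=0$ and $E(\beta\beta^T)\preccurlyeq\sigma^2I$. The invariance in the next lemma follows Kahalé (2024, Lemmas A.3 and B.2).

**Lemma A.1.** *Regularity is preserved by convex combinations and by SGD steps. If $w$ is regular, then $E(\|w\|^2)\le2c$ and $E(ww^T)\preccurlyeq2vI$. If $w$ and $w'$ are regular with independent decompositions, then*

$$\|w^Tw'\|_2\le2(B^2+\sigma^2\sqrt d).\tag{A.1}$$

*Proof.* The defining conditions are convex. An SGD step does not increase $E(\|u_t\|^2)$. Since $\beta_t$ is centered and independent of sample $t$,

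$$E(\beta_{t+1}\beta_{t+1}^T)=E(P_t\beta_t\beta_t^TP_t)+E(\zeta^2xx^T)\preccurlyeq\sigma^2G+\sigma^2H=\sigma^2I.$$

The bounds on $w$ follow from $ww^T\preccurlyeq2uu^T+2\beta\beta^T$. Finally, the four terms of $(u+\beta)^T(u'+\beta')$ have $L^2$ norms at most $B^2$, $\sigma B$, $\sigma B$ and $\sigma^2\sqrt d$. ∎

**Lemma A.2.** *Let $w_0$ be regular and $0\le a<t$. Set $\tilde w_j:=w_j-G^jw_0$, $C_j:=E(\tilde w_j\tilde w_j^T)$ and $S:=\sum_{j=a}^{t-1}\tilde w_j$. Then $E(\tilde w_j\mid w_0)=0$, and $E(\tilde w_i\tilde w_j^T)=G^{i-j}C_j$ for $i\ge j$. Moreover,*

$$\mathrm{Cov}(\tilde w_a-\tilde w_t)\preccurlyeq6vtH,\qquad\mathrm{Cov}(HS)\preccurlyeq6vtH,\tag{A.2}$$

$$E(\|S\|_H^2)=\sum_{j=a}^{t-1}\mathrm{tr}\big((I+G-2G^{t-j})C_j\big)\le4c(t-a).\tag{A.3}$$

*Proof.* The vector $\xi_i:=w_{i+1}-Gw_i$ equals $(\zeta_i-x_i^Tw_i)x_i$ minus its conditional mean given the past. Thus the $\xi_i$ are martingale differences and $\tilde w_j=\sum_{i<j}G^{j-1-i}\xi_i$. This gives the first two claims. By Lemma A.1,

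$$E(\xi_i\xi_i^T)\preccurlyeq2E(\zeta^2xx^T)+4vE(\|x\|^2xx^T)\preccurlyeq6vH.$$

Both vectors in (A.2) have the form $\sum_{i<t}g_i(H)\xi_i$, for polynomials $g_i$ with $|g_i|\le1$ on $[0,1]$. This proves (A.2).

The equality in (A.3) follows from $H(I+2\sum_{h=1}^{t-1-j}G^h)=I+G-2G^{t-j}$. This matrix lies between $0$ and $2I$, and $\mathrm{tr}(C_j)\le E(\|w_j\|^2)\le2c$. ∎

For the sequence (1.1), (A.3) gives $V\le4c/m$. Also $\mu=-\Phi\theta^*$ with $\Phi=m^{-1}\sum_{t=s}^{k-1}G^t$, and $H\Phi=(G^s-G^k)/m$. Hence $b\le B^2/m$. This proves (2.1), and shows that $E(\theta_s-\theta_k)=mH\mu$.

## B Proof of Theorem 3.1

The cost is at most $3n+2nE(2^N)=7n$. We have

$$E(W)=H\mu,\qquad E(U)=(I-\Psi)\mu,\qquad E(\psi-\vartheta_t)=(I-G^t)\mu.$$

Given $N$, the numerator of the last term of $\hat b_n$ is a signed sum of four products covered by (A.1). Moreover, $E((2^{N+1}p_N)^{-2})=3/2$. That term therefore has $L^2$ norm $\lesssim(B^2+\sigma^2\sqrt d)/n$, which is within the claimed bound. Independence and (3.1) give $E(\hat b_n)=b$.

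It remains to bound the variance of $W^TU$. Apply Lemma A.2 to $(\vartheta_t)$, with $a=0$ and $t=n$. Then

$$U=(I-\Psi)(\psi-\theta^*)-S/n,\qquad E(S\mid\psi)=0.$$

The same lemma, applied to (1.1), gives $\mathrm{Cov}(H\psi)\preccurlyeq6vkH/(Jm^2)\preccurlyeq24vH/n$. The matrix $I-\Psi$ commutes with $H$ and lies between $0$ and $I$. Hence

$$\mathrm{Cov}(HU)\preccurlyeq\frac{30v}nH,\qquad E(\|U\|_H^2)\le b+\frac VJ+\frac{4c}n\le b+\frac{12c}n.$$

Also $E(UU^T)\preccurlyeq8vI$, because $U$ is a difference of regular vectors.

Split $W=W_u+W_\beta$ according to $w_t=u_t+\beta_t$. Then $E(W_u)=H\mu$ and $E(\|W_u-H\mu\|^2)\le4B^2/(Jm^2)$. Applying (A.2) to $(\beta_t)$, for which we may take $B=0$, gives $E(W_\beta W_\beta^T)\preccurlyeq24\sigma^2H/n$. Now write

$$W^TU-E(W^TU)=(W_u-H\mu)^TU+W_\beta^TU+\mu^TH(U-E(U)).$$

As $U$ is independent of $(W_u,W_\beta)$, the second moments of these three terms are at most

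$$\frac{128vB^2}{nk},\qquad\frac{24\sigma^2}n\left(b+\frac{12c}n\right),\qquad\frac{30vb}n.$$

By (2.1) and $n\ge k$, each is $\lesssim vB^2/(nk)+\sigma^4d/n^2$. ∎

## C Proof of Theorem 3.2

Lemma A.2 gives $E(\Delta_j^T\Delta_t)=2\,\mathrm{tr}(G^{t-j}C_j)$ for $t\ge j$. Thus $E(\hat V)=V$ by (A.3).

Under Assumption 2, we have $0\preccurlyeq P\preccurlyeq I$ and

$$\|Pa\|^2\le\|a\|^2-(x^Ta)^2\quad\text{for }a\in\mathbb R^d.\tag{C.1}$$

In particular, $\|u_t\|\le B$ almost surely. Define $\mathcal T(Q):=E(PQP)$. If $Q_0\succcurlyeq0$ and $Q_h=\mathcal T^h(Q_0)$, then $\mathrm{tr}(Q_{h+1})\le\mathrm{tr}(Q_h)-\mathrm{tr}(HQ_h)$. Therefore

$$\sum_{h\ge0}\mathrm{tr}(HQ_h)\le\mathrm{tr}(Q_0).\tag{C.2}$$

**Lemma C.1.** *For $a\in\mathbb R^d$ and $t\ge0$, we have $\|a^T\beta_t\|_4\le3\sigma\|a\|$.*

*Proof.* Set $a_i=P_{i+1}\cdots P_{t-1}a$. Then $a^T\beta_t=\sum_{i<t}\zeta_ix_i^Ta_i$, and the terms are martingale differences when taken in decreasing order of $i$. By (C.1), $\sum_i(x_i^Ta_i)^2\le\|a\|^2$. Minkowski's inequality, applied conditionally on all the covariates, gives

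$$\Big\|\sum_i\zeta_i^2(x_i^Ta_i)^2\Big\|_2\le\sigma^2\|a\|^2.$$

We conclude with the inequality $\|\sum X_i\|_4\le3\|(\sum X_i^2)^{1/2}\|_4$ for martingale differences $X_i$ (Burkholder 1988). ∎

**Lemma C.2.** *For $0\le j\le t$, we have $\mathrm{Std}(\beta_j^T\beta_t)\le50\sigma^2\sqrt d$.*

*Proof.* Write $\beta_{i+1}=\beta_i+\eta_ix_i$, with $\eta_i=\zeta_i-x_i^T\beta_i$. Lemma C.1 gives $E(\eta_i^4\mid x_i)\le(4\sigma)^4$. For a deterministic symmetric $Q$ and $i'\le i$, the Cauchy–Schwarz inequality conditional on $x_i$ then gives

$$\|\eta_ix_i^TQ\beta_{i'}\|_2\le12\sigma^2\sqrt{\mathrm{tr}(HQ^2)}.\tag{C.3}$$

We reveal the samples in order and bound the increments of the Doob martingale of $\beta_j^T\beta_t$.

For $j\le i<t$, the increment due to sample $i$ is $\eta_ix_i^TG^{t-1-i}\beta_j$ minus its conditional mean. By (C.3), these increments contribute at most $144\sigma^4\sum_h\mathrm{tr}(HG^{2h})\le144\sigma^4d$ to the variance.

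For $0\le h\le j$, the conditional mean of $\beta_j^T\beta_t$ given the first $j-h$ samples is

$$\beta_{j-h}^TQ_h\beta_{j-h}+2\ell_h^T\beta_{j-h}+\text{constant}.$$

Here, by induction on $h$, we have $Q_h=\mathcal T^h(G^{t-j})$, $\ell_0=0$ and

$$\ell_{h+1}=G\ell_h-E(\zeta(x^TQ_hx)x).$$

Note that $0\preccurlyeq Q_h\preccurlyeq I$. With $\alpha_h:=\mathrm{tr}(HQ_h)$, both $\mathrm{tr}(HQ_h^2)$ and $E((x^TQ_hx)^2)$ are at most $\alpha_h$. By (C.2), $\sum_h\alpha_h\le d$.

To bound $\ell_h$, put $f=x^T\ell_h$ and $g=\zeta x^TQ_hx$, so that $\ell_{h+1}=\ell_h-E((f+g)x)$. Since $H\preccurlyeq I$, we have $\|E((f+g)x)\|^2\le E((f+g)^2)$. Expanding the square gives

$$\|\ell_{h+1}\|^2\le\|\ell_h\|^2-E(f^2)+E(g^2)\le\|\ell_h\|^2-\|\ell_h\|_H^2+\sigma^2\alpha_h.$$

Hence $\sum_h\|\ell_h\|_H^2\le\sigma^2d$.

For $i<j$ and $h=j-1-i$, the increment due to sample $i$ is

$$2\eta_ix_i^TQ_h\beta_i+\eta_i^2x_i^TQ_hx_i+2\eta_ix_i^T\ell_h$$

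minus its conditional mean. Its $L^2$ norm is at most $40\sigma^2\sqrt{\alpha_h}+8\sigma\|\ell_h\|_H$. These increments contribute at most $48^2\sigma^4d$, and $144+48^2<50^2$. ∎

By Lemma C.2 and the bound $\|u_t\|\le B$,

$$\mathrm{Std}(w_j^Tw_t)\le50\sigma^2\sqrt d+2\sigma B\sqrt d+B^2\lesssim\sqrt{cv}.$$

Products between the two runs are covered by (A.1). Thus $\mathrm{Std}(\Delta_j^T\Delta_t)\lesssim\sqrt{cv}$. The absolute coefficients of these products in $\hat V$ sum to at most $2/m$, so $\mathrm{Std}(\hat V)\lesssim\sqrt{cv}/k$. Averaging $J$ copies completes the proof. ∎

## D Proof of Theorem 3.3

The law thinned with parameter $\rho$ satisfies Assumption 2, with the same $\theta^*$ and with Hessian $\rho H$. Put $\mathcal A:=\mathrm{Id}-\mathcal T$ and $\Sigma:=E(\zeta^2xx^T)$. Under the thinned law, the covariance of $\beta_j$ is

$$C_j(\rho):=\rho\sum_{i<j}(\mathrm{Id}-\rho\mathcal A)^i\Sigma.$$

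With $G_\rho:=I-\rho H$, define the polynomial

$$F(\rho):=\frac1{m^2}\sum_{j=s}^{k-1}\mathrm{tr}\big((I+G_\rho-2G_\rho^{k-j})C_j(\rho)\big).$$

Replacing the covariance of $w_j$ with that of $\beta_j$ changes each trace in (A.3) by at most $2(B^2+2\sigma B\sqrt d)$. Theorem 3.2 and (2.1) therefore give, for $0<\rho\le1$,

$$\|\hat V(\rho)-F(\rho)\|_2+|r_1-F(1)|\lesssim\frac{\sqrt{cv}}k=\frac ckD^{-1/2}.\tag{D.1}$$

**Lemma D.1.** *For complex $\rho$ with $|1-\rho|\le1$, we have $|F(\rho)|\le16c/k$.*

*Proof.* As $0\preccurlyeq P\preccurlyeq I$, the operator $\mathcal A$ is self-adjoint for the Frobenius inner product, with eigenvalues in $[0,1]$. Let $\Sigma=\sum_a\Sigma_a$ be the orthogonal decomposition along its eigenvalues $a$.

By Lemma A.1, $\|C_j(1)\|_F\le\sigma^2\sqrt d$ for every $j$. Letting $j\to\infty$ shows that $\Sigma_0=0$ and $\sum_{a>0}\|\Sigma_a/a\|_F^2\le\sigma^4d$. Now

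$$C_j(\rho)=\sum_{a>0}\big(1-(1-\rho a)^j\big)\Sigma_a/a,$$

and $|1-\rho a|\le1$ for $a\in[0,1]$. Thus $\|C_j(\rho)\|_F\le2\sigma^2\sqrt d$. Likewise, $\|I+G_\rho-2G_\rho^{k-j}\|_F\le4\sqrt d$. Hence $|F(\rho)|\le8\sigma^2d/m$. ∎

The next lemma uses a classical recovery formula for bounded analytic functions (see Micchelli and Rivlin 1977).

**Lemma D.2.** *For $0<\rho<1$, we have $\sum_i|\omega_i|\le6^K$. For every polynomial $f$,*

$$\Big|f(0)-\sum_i\omega_if(z_i)\Big|\le e^{-\rho K/2}\max_{|z|=1}|f(z)|.$$

*Proof.* The function $\mathcal B(z)=\prod_i(z_i-z)/(1-z_iz)$ has modulus $1$ on the unit circle. The residues of $f(z)\mathcal B(0)/(z\mathcal B(z))$ are $f(0)$ at $0$ and $-\omega_if(z_i)$ at $z_i$. Integrating over the circle proves the second claim, because $\mathcal B(0)=\prod_iz_i\le e^{-\rho K/2}$.

Since $1-z_iz_j\le(i+j)\rho/K$,

$$|\omega_i|\le\prod_{j\ne i}\frac{i+j}{|i-j|}=\frac12\binom{K+i}i\binom Ki\le2^{K+i}\binom Ki.$$

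Summing over $i$ proves the first claim. ∎

Apply Lemma D.2 to $f(z)=F(1-z)$. Our choice of $K$ gives $6^K\le6D^{1/4}$ and $e^{-\rho K/2}\le D^{-\rho/16}$. By (D.1), Lemma D.1 and the triangle inequality,

$$\|Y(\rho)-r_1\|_2\lesssim\frac ckD^{-\rho/16}.\tag{D.2}$$

By Theorems 3.1 and 3.2, (D.2) also holds for $1\le\rho<2$. In both ranges, $Y(\rho)$ has cost at most $9\rho k$.

The cost of $\hat r(\rho)$ is thus at most $9\rho k(1+3E(2^N))=63\rho k$. Its mean telescopes to $E(Y(2^{l_0}\rho))=r_1$. Finally, (D.2) and $\rho\ln D\ge1$ give

$$\mathrm{Var}(\hat r(\rho))\lesssim\frac{c^2}{k^2}\sum_{l\ge0}3^lD^{-2^l\rho/8}\le\frac{c^2}{k^2}D^{-\rho/8}\sum_{l\ge0}3^le^{-(2^l-1)/8}.$$

The last series converges. ∎

## E Proof of Theorem 4.1

The upper bound was shown in Section 4.1. For $M=\infty$ it uses only Assumption 1. All the laws below satisfy Assumption 2, so the lower bound applies under either assumption.

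### E.1 Reduction to testing

We use Le Cam's method (Tsybakov 2009, Chapter 2), adapted to a random sample size.

**Lemma E.1.** *Let $r$ be a functional of the law of $(x,y)$, and consider two priors on this law. Suppose that:*

- *$r\le a$ with probability at least $0.95$ under the first prior;*
- *$r\ge a+\Delta$ with probability at least $0.95$ under the second;*
- *the two marginal laws of the first $\lfloor10n\rfloor$ samples are within total variation distance $1/2$.*

*Then an estimator with cost at most $n$ under all the laws involved has root mean square error at least $\Delta/7$ under one of them.*

*Proof.* Choose the second prior if the estimator stops within $\lfloor10n\rfloor$ samples and returns at least $a+\Delta/2$. The two error probabilities of this test sum to at least $1/2$. By Markov's inequality, each is at most $\Pr(|\hat r-r|\ge\Delta/2)+0.05+0.1$. So $\Pr(|\hat r-r|\ge\Delta/2)\ge0.1$ under one of the priors. ∎

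Let $\mathsf h(\Pi,\Pi')^2=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$ be the squared Hellinger distance. The total variation distance between the $j$-fold products is at most $\sqrt j\,\mathsf h(\Pi,\Pi')$.

**Lemma E.2.** *Let the laws $\Pi_t$, $0\le t\le1$, satisfy Assumption 2 and $\mathsf h(\Pi_t,\Pi_{t'})\le\Lambda|t-t'|$, where $\Lambda>0$. Then*

$$\mathcal E_M(n)\gtrsim\frac{|r_M(\Pi_1)-r_M(\Pi_0)|}{1+\Lambda\sqrt n}.$$

*Proof.* Cut $[0,1]$ into $\lceil7\Lambda\sqrt n\rceil$ equal intervals. Apply Lemma E.1 to the endpoints of the interval over which $r_M$ changes most. ∎

We often use the path

$$\Pi_t=\Pi_0+t^2\eta\,(\Pi'-\delta_{(0,0)}),\tag{E.1}$$

where $\eta\le1/4$, the law $\Pi_0$ has mass at least $1/2$ at $(0,0)$, and $\Pi'$ is singular with respect to $\Pi_0$. The component $\Pi'$ contributes $\eta(t-t')^2$ to $\mathsf h^2$. The atom at $(0,0)$ contributes no more, as its mass stays at least $1/4$. Thus we may take $\Lambda=\sqrt{2\eta}$.

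### E.2 Coordinate laws

Let $\tau$ and $\tau'$ be independent and uniform on $\{s,\dots,k-1\}$. Then

$$E(\min(\tau,\tau'))=s+\frac{(m-1)(2m-1)}{6m}\ge\frac k3-\frac12\ge\frac k{12}.\tag{E.2}$$

The *coordinate law* with parameters $\lambda_1,\dots,\lambda_d$ puts mass $\lambda_i/2$ on each of $(e_i,\sigma)$ and $(e_i,-\sigma)$, and the rest on $(0,0)$. Here $\theta^*=0$ and $b=0$. Coordinate $i$ of $\theta_t$ is the last label seen with $x=e_i$, or $0$ if there is none. Consequently,

$$V=\sigma^2\sum_{i=1}^d\phi(\lambda_i),\qquad\phi(\lambda):=\lambda E\big((1-\lambda)^{|\tau-\tau'|}-(1-\lambda)^{\max(\tau,\tau')}\big).\tag{E.3}$$

On $[0,1]$ we have $0\le\phi(\lambda)\le\lambda$. We also have $|\phi'|\le2$, because $h\lambda(1-\lambda)^{h-1}\le1$. Finally, $\phi(\lambda)\ge\lambda^2(1-\lambda)^kE(\min(\tau,\tau'))$, so

$$\phi(1/(4k))\ge1/(256k).\tag{E.4}$$

Use (E.1) with $\Pi_0=\delta_{(0,0)}$, with $\Pi'$ uniform on the points $(e_i,\pm\sigma)$, and with $\eta=d/(4k)$. Lemma E.2 and (E.4) give

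$$\mathcal E_M(n)\gtrsim\frac{\sigma^2\sqrt d}{M\sqrt{nk}}.\tag{E.5}$$

### E.3 The bias terms

Set $\lambda=1/(4k)$. If $H\theta^*=\lambda\theta^*$, then $b\ge\lambda(1-\lambda)^{2k}\|\theta^*\|^2\ge\|\theta^*\|^2/(8k)$.

Use (E.1) with $\Pi_0=\delta_{(0,0)}$, $\Pi'=\delta_{(e_1,B)}$ and $\eta=\lambda$. This gives

$$\mathcal E_M(n)\gtrsim B^2/\sqrt{nk}.\tag{E.6}$$

Next, let $x=e_i$ with probability $\lambda$ for each $i$, and $x=0$ otherwise. Let $\zeta$ be centered Gaussian with variance $\sigma^2/2$, independent of $x$. Then $(u_t)$ and $(\beta_t)$ are uncorrelated, and $(\beta_t)$ does not depend on $\theta^*$. So $r_M$ exceeds its value at $\theta^*=0$ by at least $\|\theta^*\|^2/(8k)$.

Along the path $\theta^*=tBe_1$, the Kullback–Leibler divergence equals $\lambda B^2(t-t')^2/\sigma^2$, and it bounds $\mathsf h^2$. Lemma E.2 gives

$$\mathcal E_M(n)\gtrsim\min\big(B^2/k,\ \sigma B/\sqrt{nk}\big).\tag{E.7}$$

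Now compare $\theta^*=0$ with the prior whose coordinates are independent and uniform on $\{-a,a\}$, following Ingster's method. Put $z=10n\lambda\ge1$, and set

$$a^2=\min\left(\frac{B^2}d,\frac{\sigma^2}{4z\sqrt d}\right),\qquad\alpha=\frac{2a^2}{\sigma^2}\le\frac1{2z\sqrt d}.$$

With independent fair signs $\varsigma_i$, the $\chi^2$ divergence for $\lfloor10n\rfloor$ samples satisfies

$$\begin{aligned}1+\chi^2&=E\Big(\Big(1+\lambda\sum_i(e^{\alpha\varsigma_i}-1)\Big)^{\lfloor10n\rfloor}\Big)\\&\le\big(e^{z(\cosh\alpha-1)}\cosh(z\sinh\alpha)\big)^d\le e^{2dz^2\alpha^2}\le e^{1/2}.\end{aligned}$$

The total variation distance is at most $\sqrt{\chi^2}/2<1/2$. Lemma E.1, with $\Delta=da^2/(8k)$, gives

$$\mathcal E_M(n)\gtrsim\min\big(B^2/k,\ \sigma^2\sqrt d/n\big).\tag{E.8}$$

### E.4 The mixed term

We prove that

$$\mathcal E_M(n)\gtrsim\frac{\sigma B\sqrt d}{M\sqrt{nk}}.\tag{E.9}$$

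If $k<128$, then $d$ is bounded and (E.9) follows from (E.5) and (E.6). Let $k\ge128$, and put $p=(d-1)/(4k)$ and $a=(2(d-1))^{-1/2}$. For $0\le\eta\le32/k$, define a law by $y=x^T\theta^*+\zeta$, where $\theta^*=\pm Be_1$ and $(x,\zeta)$ is distributed as follows.

| Probability | $x$ | $\zeta$ |
|---|---|---|
| $p$ | $ae_1\pm e_i/\sqrt2$, with uniform sign and uniform $i\ge2$ | $-\sigma$ |
| $p$ | $ae_1$ | $\sigma$ |
| $\eta$ | $e_1$ | $0$ |
| $1-2p-\eta$ | $0$ | $0$ |

Then $E(\zeta x)=0$ and Assumption 2 holds. Also $H=\mathrm{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$, with $\lambda_1=\eta+1/(4k)$ and $\lambda_2=1/(8k)$.

Let $\bar u$ and $\bar\beta$ be the averages of $u_t$ and $\beta_t$ over $s\le t<k$. Then

$$V=\mathrm{Var}_H(\bar u)+\mathrm{Var}_H(\bar\beta)+2E(\bar u^TH\bar\beta).$$

Changing the sign of $\theta^*$ changes the sign of the last term. It leaves $b$ and the other two terms unchanged. Let $X(\eta)$ be $E(\bar u^TH\bar\beta)$ when $u_0=Be_1$. For at least one sign of $\theta^*$, the values of $r_M$ at $\eta=0$ and $\eta=32/k$ therefore differ by at least $2|X(0)-X(32/k)|/M$.

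Fix $j\le t<k$ and set $Q_h=\mathcal T^h(HG^{t-j})$. Conditioning on the past shows that $E(u_j^TH\beta_t)$ and $E(u_t^TH\beta_j)$ both equal $E(u_j^TQ_0\beta_j)$. For any symmetric $Q$,

$$E(u_{i+1}^TQ\beta_{i+1})=E(u_i^T\mathcal T(Q)\beta_i)-E\big(\zeta(x^TQx)x^T\big)G^iu_0.\tag{E.10}$$

By symmetry, $Q_h=\mathrm{diag}(\alpha_h,\omega_h,\dots,\omega_h)$, with nonnegative entries. Direct calculation gives

$$\omega_0=\lambda_2(1-\lambda_2)^{t-j},\qquad\omega_{h+1}=(1-3\lambda_2/2)\,\omega_h+\lambda_2a^2\alpha_h.$$

By (C.2), $\lambda_1\sum_h\alpha_h\le\mathrm{tr}(Q_0)\le d\lambda_1$. Since $a^2d\le1$, this gives $\omega_h\le2\lambda_2$. For $h<j$, we also have $\omega_h\ge\lambda_2(1-2\lambda_2)^k\ge3\lambda_2/4$.

From the table, $-E(\zeta(x^TQ_hx)x^Te_1)=p\sigma a\omega_h/2$. Iterating (E.10) yields

$$E(u_j^TQ_0\beta_j)=\frac{p\sigma aB}2\sum_{i<j}\omega_{j-1-i}(1-\lambda_1)^i.$$

Put $\kappa=p\sigma aB\lambda_2/2\asymp\sigma B\sqrt d/k^2$. When $\eta=0$, we have $(1-\lambda_1)^i\ge3/4$. Averaging over the two time indices and using (E.2),

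$$X(0)\ge\frac9{16}\kappa E(\min(\tau,\tau'))\ge\frac{\kappa k}8.$$

When $\eta=32/k$, summing the geometric series gives $X(\eta)\le2\kappa/\lambda_1\le\kappa k/16$. These laws form a path of type (E.1), with $\Lambda=8/\sqrt k$. Lemma E.2 proves (E.9).

### E.5 Combining the terms

We have $B\sqrt v\le B^2+\sigma B$ and $\sqrt{cv}\lesssim\sigma^2\sqrt d+\sigma B\sqrt d+B^2$. Thus (E.6), (E.7) and (E.8) give the first term of (1.2), while (E.5), (E.6) and (E.9) give the second. ∎

## F Proof of Theorem 4.2

For the upper bound, set $\rho=n/(63k)$. Use Theorem 3.3 if $\rho\ln D\ge1$, and the estimator $0$ otherwise.

For the lower bound, note that $\mathcal E_1$ is nonincreasing. Theorem 4.1 therefore gives

$$\mathcal E_1(n)\gtrsim\sqrt{cv}/k\ge\max(B^2,\,cd^{-1/2})/k.\tag{F.1}$$

It suffices to prove that $\mathcal E_1(n)\gtrsim\sigma^2d^{1-Cn/k}/k$. By monotonicity, we may assume that $n\ge k/\ln d$. For a large absolute constant $C_1$, set

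$$A=\lceil C_1n\ln d/k\rceil,\qquad K=\lceil\ln(20d)\rceil,\qquad\kappa=\frac1{Ak}.$$

Then $C_1\le A\le2C_1n\ln d/k$. If $d$ is bounded or $180A>\ln d$, the claim follows from (F.1) with $C=180C_1$. We therefore assume that $d$ is large and that $180A\le\ln d$. In particular, $k\ge128A$ and $\kappa K^2\le1$.

### F.1 Two priors with equal moments

Let $\mathcal Z=\{2,3\}\cup\{1,4,9,\dots,K^2\}$, and define

$$a_z:=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z},\qquad\nu:=\delta_0-\sum_{z\in\mathcal Z}a_z\delta_{\kappa z}.$$

By Lagrange interpolation, $\nu$ annihilates polynomials of degree at most $K+1$. For $j\le K$,

$$\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!(K+j)!}\le2.$$

The nodes $2$ and $3$ multiply this by $O(j^{-4})$. The weights $a_2$ and $a_3$ are bounded, being constant multiples of partial products of convergent products. Hence $|a_z|\lesssim z^{-2}$.

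Thus $\nu=a(\pi_1-\pi_0)$, where $1\le a\lesssim1$ and $\pi_0,\pi_1$ are probability measures on $[0,\kappa K^2]$ with equal first $K+1$ moments. Their mean $\bar\lambda$ is $\lesssim\kappa$, and their second moment is $\lesssim K\kappa^2$. For large $C_1$, we have $d\bar\lambda\le1/2$.

**Lemma F.1.** *For large $C_1$, the gap $\delta:=\int\phi\,d(\pi_1-\pi_0)$ is at least $e^{-45A}/k$.*

*Proof.* Let $\Gamma_z$, $z\in\mathcal Z$, be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\kappa z$. Put $S_0=\sum_{j\le K}\Gamma_{j^2}$ and $S=S_0+\Gamma_2+\Gamma_3$. With $u=1/w-1$, a partial fraction expansion gives

$$E(w^S)=\prod_z\frac{\kappa z}{\kappa z+u}=\sum_za_z\frac{\kappa z}{\kappa z+u}.$$

Hence $\Pr(S=h+1)=\sum_za_z\kappa z(1-\kappa z)^h$. Taking $S$ independent of $(\tau,\tau')$, we obtain from (E.3)

$$\int\phi\,d\nu=\Pr(S=\max(\tau,\tau')+1)-\Pr(S=|\tau-\tau'|+1).$$

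For $0\le i\le k$ and $A\ge18$, the probability $\Pr(\Gamma_2+\Gamma_3=i+1)$ lies between $5\kappa^2i$ and $6\kappa^2i$. Set $g(h)=E((h-S_0)_+)$. Then

$$5\kappa^2g(h)\le\Pr(S=h+1)\le6\kappa^2g(h)\quad\text{for }0\le h\le k.$$

The function $g$ is convex with $g(0)=0$, so $g(i)\le(i/t)g(t)$ for $0\le i\le t$. Given $\max(\tau,\tau')=s+j$, the mean of $|\tau-\tau'|$ is $j(j+1)/(2j+1)\le2(s+j)/3$. Consequently $E(g(|\tau-\tau'|))\le\frac23E(g(\max(\tau,\tau')))$. Since $\Pr(\tau\ge k/2)\ge1/3$,

$$\int\phi\,d\nu\ge\kappa^2E(g(\max(\tau,\tau')))\ge\frac{\kappa^2k}{12}\Pr(S_0\le k/4).$$

The terms of $S_0$ with $j>16A$ have total mean at most $k/16$. Their sum is thus at most $k/8$ with probability at least $1/2$. For $j\le16A$,

$$\Pr\big(\Gamma_{j^2}\le\lfloor k/(128A)\rfloor\big)\ge1-e^{-(j/(16A))^2}\ge\frac12\left(\frac j{16A}\right)^2.$$

The product of these bounds is at least $(2e^2)^{-16A}\ge e^{-44A}$. Hence $\Pr(S_0\le k/4)\ge e^{-44A}/2$, and $\delta\ge e^{-44A}/(24aA^2k)$. For large $C_1$, we have $24aA^2\le e^A$. ∎

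### F.2 Separation and indistinguishability

For $\iota\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_d$ independently from $\pi_\iota$. Set $\lambda_0=1-d\bar\lambda$ and $\Lambda=\sum_{i=0}^d\lambda_i$, and take the coordinate law with parameters $\lambda_i/\Lambda$. Then $E(\Lambda)=1$ and $\mathrm{Var}(\Lambda)\lesssim dK/k^2$.

As $|\phi'|\le2$, dividing the parameters by $\Lambda$ changes $\sum_i\phi(\lambda_i)$ by at most $2|\Lambda-1|$. As $0\le\phi(\lambda)\le\lambda$, it follows that

$$\Big\|r_1-\sigma^2d\int\phi\,d\pi_\iota\Big\|_2\lesssim\frac{\sigma^2\sqrt{dK}}k.$$

The two centers are at distance $\sigma^2d\delta\ge\sigma^2d^{3/4}/k$. For large $d$, Chebyshev's inequality gives the first two conditions of Lemma E.1, with $\Delta=\sigma^2d\delta/2$.

For the third condition, draw $T$ samples, where $T$ is Poisson with mean $20n\Lambda$ given the parameters. The counts of $x=0,e_1,\dots,e_d$ are independent. The count of $0$ has the same law under both priors, and each other count is a Poisson$(20n\lambda)$ mixture over $\lambda\sim\pi_\iota$. Given the counts, the law of the ordered, labelled sample does not depend on the prior.

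Expand $e^{-20n\lambda}$ in the Poisson probabilities. All terms of degree at most $K$ cancel between the two priors. The total variation distance for one count is therefore at most

$$\sum_{l>K}\frac{(40n\kappa K^2)^l}{l!}\le\sum_{l>K}e^{-l}\le e^{-K},$$

where we used $40e^2n\kappa K\le1$, which holds for large $C_1$. The two Poisson samples are thus within distance $de^{-K}\le1/20$.

Finally, Chebyshev's inequality gives $\Pr(T<10n)\le1/(5n)+4\mathrm{Var}(\Lambda)\le1/10$ for large $d$. The laws of the first $\lfloor10n\rfloor$ samples are therefore within distance $1/4$. Lemmas E.1 and F.1 yield

$$\mathcal E_1(n)\gtrsim\frac{\sigma^2d}ke^{-45A}\ge\frac{\sigma^2d}k\,d^{-90C_1n/k}.\qquad∎$$

## G Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Take the coordinate law with all $\lambda_i=1/(4k)$. Multiply each label by an independent variable equal to $\eta^{-1/2}$ with probability $\eta$, and to $0$ otherwise. Assumption 1 holds and (E.3) is unchanged, so $V\ge\sigma^2d/(256k)$. If instead $y=0$, then $V=0$. For a cost bound $n$, choose $\eta\le1/(20n)$ and apply Lemma E.1. ∎

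*Proof of Proposition 2.2.* Let $-\Gamma$ be the last negative time at which $x=e_1$. Then $\Gamma$ is geometric with mean $1/\lambda$, and $f_{k,l}=Be_1\mathbf 1_{\{\Gamma\le\tau(k,l)\}}$. Write $Z_k=ze_1$.

If $\Gamma\ge k$, exactly one level $l$ satisfies $\tau(k,l)<\Gamma\le\tau(k,l+1)$. For this level, $1/\tilde p_l\ge2^l\ge\Gamma/(4k)$. Since $|E(z)|\le B$ and $\lambda\le1/(10k)$,

$$\mathrm{Var}(z)\ge B^2\,\frac{1/\lambda-k}{4k}-B^2\ge\frac{B^2}{8k\lambda}.$$

Let $\hat\lambda$ be the frequency of $e_1$ among the $n'$ fresh covariates, so that $E(\hat\lambda^2)\ge\lambda/n'$. Write $\bar Z=\bar ze_1$ and $\tilde Z_k=\tilde ze_1$. The two estimators of $b$ are $\bar z^2\hat\lambda$ and $z\tilde z\hat\lambda$. By independence and Jensen's inequality, each has second moment at least

$$\left(\frac{\mathrm{Var}(z)}{n''}\right)^2\frac\lambda{n'}\ge\frac{B^4}{64k^2(n'')^2n'\lambda}.$$

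As $b\le\lambda B^2$, this proves (a).

Independence also gives $\mathrm{Var}_H(\hat f_k)\ge\lambda\,\mathrm{Var}(z)\ge B^2/(8k)$. When $y=0$, we have $\hat f_k=0$. The two laws of the first $\lfloor10n\rfloor$ samples are within total variation distance $10n\lambda$, which is at most $1/2$ for $n\le1/(20\lambda)$. Lemma E.1 proves (b). ∎
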